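# Neural Mean Embeddings without Overlap: Minimax Rates and Root-n Inference for Back-door and Front-door Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study back-door and front-door adjustment when the treatment and the adjustment variable are high-dimensional, so that overlap fails. We show that the neural mean embedding of Xu and Gretton does not need overlap. For every joint law of the two variables, its risk is bounded by a modulus of continuity over rank-one functions. This bound is minimax optimal for the back-door curves of a continuous treatment.

When the two variables are linked by a Lipschitz signal plus Gaussian noise, we find the exact minimax exponents of the average and counterfactual effect curves under both adjustments. The bounds are polynomial in the number of features and free of the dimension, which may be infinite. The proof extends Borell's reverse hypercontractivity, with its sharp exponents and constant, to matrix-valued functions.

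Below a signal-to-noise threshold, and with the rank correctly specified, a reweighting step gives root-$n$ confidence intervals. This holds even when the observational and interventional laws are mutually singular. Finally, feature learning is necessary: no estimator that is linear in the outcomes is uniformly consistent with a sample size polynomial in the dimension.

## 1 Introduction

Causal inference asks what an outcome would have been under a treatment other than the one received. The back-door and front-door formulas of Pearl (1995) answer this by regressing the outcome on the treatment $A$ and an adjustment variable $X$. The regression is then evaluated at pairs $(a,x)$ taken from different individuals. The usual justification is *overlap*: such mismatched pairs must also occur in the data.

Overlap is implausible in high dimension (D'Amour et al., 2021). Suppose that $A$ and $X$ consist of $d$ independent Gaussian pairs with correlation $0.1$. Then $A^\top X/d$ tells observed pairs from mismatched ones with error exponentially small in $d$. The adjustment formulas therefore use the regression almost entirely where there are no data.

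Xu and Gretton (2022) proposed the *neural mean embedding* for high-dimensional problems. Its regression is linear in the tensor product of learned features of $A$ and of $X$, so adjustment reduces to estimating means of features. On image treatments it outperformed kernel methods and methods based on a Riesz representer. Their theory does not explain this success. For continuous variables it uses a joint density bounded away from zero, its exponent vanishes as the dimension grows, and it has no lower bound.

We show that the tensor product itself can replace overlap. The error of such a model has low rank. A low-rank function that is large on average must be large on a whole rectangle $S\times S'$. A joint law can miss almost every mismatched pair and still give mass to every large rectangle. We develop this observation into four results.

1. For an arbitrary joint law, we bound the risk of the neural mean embedding by a rank-one modulus and prove lower bounds in terms of the same modulus (Theorem 1).
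2. For Lipschitz mechanisms with Gaussian noise, we obtain the exact minimax exponents, with constants polynomial in the number of features (Theorem 3). The tool is a sharp matrix reverse hypercontractive inequality (Theorem 2).
3. We construct asymptotically normal root-$n$ estimators of averaged effects without overlap (Theorem 4).
4. We show that fixed kernel features, and weighting with even the true propensity score, cannot attain these rates (Theorem 5).

Section 2 defines the problem and Section 3 the estimators. Section 4 states the results, and Section 5 compares them with earlier work. All proofs are in Appendix A.

## 2 Problem Setting

All spaces are standard Borel, and the outcome satisfies $|Y|\le1$. We write $X$ for either the back-door variable or the front-door variable. The law $P$ of $(A,X)$ is called the *design*, and $Q=P_A\otimes P_X$ is the product of its marginals. Their $L^2$ norms are $\|\cdot\|_P$ and $\|\cdot\|_Q$. A function has *rank at most $r$* if it equals $u(a)^\top v(x)$ for bounded measurable $u,v$ with values in $\mathbb R^r$.

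**Causal parameters.** Let $Y^{(a)}$ be the potential outcome and $U$ the hidden confounder. We estimate the average treatment effect (ATE) and the average treatment effect on the treated (ATT):
$$\theta_{\rm ATE}(a)=\mathbb E[Y^{(a)}],\qquad \theta_{\rm ATT}(a;a')=\mathbb E[Y^{(a)}\mid A=a'].$$
Without overlap, the regression has to be defined structurally, since $\mathbb E[Y\mid A,X]$ is determined only $P$-almost everywhere.

**Back-door adjustment.** Let $Y^{(a)}=y(a,U)$, with $U$ independent of $A$ given $X$. Put $g(a,x)=\int y(a,u)\,P(du\mid X=x)$.

**Front-door adjustment.** Let $Y^{(a)}=y(X^{(a)},U)$, where $X^{(a)}$ is a function of $a$ and of noise independent of $(A,U)$. Put $g(a,x)=\int y(x,u)\,P(du\mid A=a)$.

In both cases $\mathbb E[Y\mid A,X]=g(A,X)$. Let $\mathsf I$ be the identity, let $\mathsf E$ denote integration against the marginal law, and let $\mathsf K\psi(a)=\mathbb E[\psi(X)\mid A=a]$. By the stated independences, each causal parameter is $\theta=Tg$ for an operator $T=T_1\otimes T_2$.

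| Operator | Formula | Parameter |
|---|---|---|
| $T_{\rm B}=\mathsf I\otimes\mathsf E$ | $\mathbb E\,g(a,X)$ | back-door $\theta_{\rm ATE}(a)$ |
| $T_{\rm T}=\mathsf I\otimes\mathsf K$ | $\mathbb E[g(a,X)\mid A=a']$ | back-door $\theta_{\rm ATT}(a;a')$, front-door $\theta_{\rm ATT}(a';a)$ |
| $T_{\rm F}=\mathsf E\otimes\mathsf K$ | $\int\mathbb E[g(a,X)\mid A=a']\,P_A(da)$ | front-door $\theta_{\rm ATE}(a')$ |

Errors are measured in the norm $\|\cdot\|$ of $L^2(P_A)$ or $L^2(P_A\otimes P_A)$. Jensen's inequality gives
$$|\mathbb E_Qf|\le\|Tf\|\le\|f\|_Q.\tag{1}$$

**Noisy designs.** Our explicit rates concern the following class.

**Definition 1.** Let $\rho\in(0,1)$ and $\lambda=\rho/\sqrt{1-\rho^2}$. Let $Z$ and $N$ be independent standard Gaussian vectors of finite or countably infinite length. Set
$$W=m(Z)+N,$$
where $m$ is measurable and $\lambda$-Lipschitz for the Euclidean distance. The class $\mathcal D_\rho$ consists of the designs in which one of $A,X$ is a measurable function of $W$ and the other is a measurable function of $Z$.

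Thus $\lambda$ bounds the signal-to-noise ratio in each direction, while the number of confounded directions is unrestricted. None of the three maps is known to the statistician. The class contains:

- all measurable transformations of two jointly Gaussian vectors whose canonical correlations are at most $\rho$;
- nonlinear additive-noise mechanisms whose input is a Lipschitz image of a Gaussian vector, provided the overall signal-to-noise ratio is at most $\lambda$;
- vectors of binary treatments $A_l=1\{m_l(Z)+N_l>0\}$.

Let $P^d_\rho\in\mathcal D_\rho$ be the law of $d$ independent standard Gaussian pairs with correlation $\rho$. For $d=\infty$, the law of large numbers shows that $P$ and $Q$ are mutually singular.

## 3 Algorithms

We use three independent samples of even size $n$. The third is needed only for confidence intervals.

**Neural mean embedding.** A *model of width $r$* consists of two classes. The first, $\mathcal H_1$, is any set of functions
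$$w^\top(\phi(a)\otimes\psi(x)),\qquad \|w\|_1\le1,\quad \phi(a),\psi(x)\in[-1,1]^r.$$
The features $\phi,\psi$ vary over the class, and we impose no smoothness or conditioning on them. The second class, $\mathcal H_2$, is any set of functions of $a$ with values in $[-1,1]$.

On the first sample, fit $\hat g=\hat w^\top(\hat\phi\otimes\hat\psi)$ by least squares over $\mathcal H_1$. On the second, compute the sample means $\bar\phi,\bar\psi$ of the learned features. On the same sample, regress each coordinate of $\hat\psi(X)$ on $A$ by least squares over $\mathcal H_2$, obtaining $\hat h$. The estimators are
$$\hat\theta_{\rm B}(a)=\hat w^\top(\hat\phi(a)\otimes\bar\psi),\qquad \hat\theta_{\rm T}(a,a')=\hat w^\top(\hat\phi(a)\otimes\hat h(a')),\qquad \hat\theta_{\rm F}(a')=\hat w^\top(\bar\phi\otimes\hat h(a')).$$
Apart from the sample split, these are the estimators of Xu and Gretton (2022). We assume that measurable least-squares minimizers exist.

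The model has *complexity $V$* if each class has a $1/n$-net in the supremum norm with at most $e^V$ elements. We take $V$ to be an integer with $8\le V\le n$. For networks of fixed depth with bounded inputs and polynomially bounded weights, $V$ is the number of parameters up to a logarithm.

**Confidence intervals.** Fix a function $\nu(a,a')$ with $|\nu|\le1$, and let $(A',X')$ be an independent copy of $(A,X)$. Define
$$Lf=\mathbb E[\nu(A,A')f(A,X')],\qquad \tau=Lg.$$
This is a weighted average of the ATT. It is a weighted average of the back-door ATE if $\nu$ depends only on $a$, and of the front-door ATE if $\nu$ depends only on $a'$.

For $k=2,3$, split sample $k$ into $n/2$ disjoint pairs $(i,j)$. Let $L_kf$ be the average of $\nu(a_i,a_j)f(a_i,x_j)$ over these pairs. Sums over $i$ and the empirical norm $\|\cdot\|_n$ refer to the second sample. Put
$$\epsilon^2=\frac{V\log n}{n},\qquad \mathcal F=\{f\in\mathcal H_1-\hat g:\|f\|_n\le\epsilon\},\qquad {\rm Imb}(\gamma)=\sup_{f\in\mathcal F}\Big|L_2f-\frac1n\sum_i\gamma_if(a_i,x_i)\Big|.$$
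Let $\hat\gamma$ minimize $\frac1n\sum_i\gamma_i^2+n\log n\,{\rm Imb}(\gamma)^2$ subject to $\max_i|\gamma_i|\le1/\epsilon$. With residuals $\hat e_i=y_i-\hat g(a_i,x_i)$, set
$$\hat\tau=L_3\hat g+\frac1n\sum_i\hat\gamma_i\hat e_i,\qquad \hat s^2=2\hat s_3^2+\frac1n\sum_i\hat\gamma_i^2\hat e_i^2,$$
where $\hat s_3^2$ is the sample variance of the terms of $L_3\hat g$. Neither algorithm estimates a density or uses the value of $\rho$.

## 4 Theoretical Analysis

We first bound the two regression stages, and then show how their errors pass to the causal parameters. The constants $C,c>0$ are absolute unless a subscript says otherwise.

We allow two approximation errors. First, some $g_0\in\mathcal H_1$ satisfies $\max(\|g-g_0\|_P,\|g-g_0\|_Q)\le\beta_1\le1$. Second, for every feature coordinate $\psi_l$ occurring in $\mathcal H_1$, the function $\mathsf K\psi_l$ is within $\beta_2$ of $\mathcal H_2$ in $L^2(P_A)$. Xu and Gretton assume $\beta_1=\beta_2=0$. Write
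$$\delta=\beta_1^2+V/n.$$

For lower bounds, let $\mathfrak R$ be the minimax value of $\mathbb E\|\tilde\theta-\theta\|^2$ over outcome laws with $g\in\mathcal H_1$. Here $\tilde\theta$ may use all three samples and may know $P$. The models in our lower bounds all have $\beta_2=0$.

**The two stages.** This part is standard.

**Lemma 1.** For every design, $\mathbb E\|\hat g-g\|_P^2\le C\delta$ and $\mathbb E\|\hat\theta-T\hat g\|^2\le C(\beta_2^2+V/n)$.

**The rate for an arbitrary design.** It remains to control $\|Tf\|$ by $\|f\|_P$ when $f$ has low rank. The next lemma reduces this to rank one.

**Lemma 2.** Let $T$ be one of the three operators or $\mathsf E\otimes\mathsf E$. If $f$ has rank at most $r$, there are bounded scalar functions $\phi,\psi\ge0$ such that $\phi(a)\psi(x)\le|f(a,x)|$ everywhere and
$$\big\|T|f|\big\|\le4r(8r)^r\,\|T(\phi\otimes\psi)\|.$$

Define the *rank-one modulus* of the design by
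$$\Omega_P(t)=\sup\big\{\|T(\phi\otimes\psi)\|^2:\ 0\le\phi,\psi\le1,\ \|\phi\otimes\psi\|_P^2\le t\big\}.$$

**Theorem 1.** Let $P$ be any design.

(a) For every model of width $r$ and complexity $V$,
$$\mathbb E\|\hat\theta-\theta\|^2\le C_r\,\Omega_P(\delta)+C\beta_2^2.$$

(b) Some model of width one and complexity $V$ has $\mathfrak R\ge c\,\Omega_P(1/n)$. If $P_A$ has no atoms and $T$ is $T_{\rm B}$ or $T_{\rm T}$, some such model has $\mathfrak R\ge c\,\Omega_P(V/n)$.

(c) $\Omega_P(t)\to0$ as $t\to0$ if and only if, for every $\eta\in(0,1)$,
$$\inf\{P(S\times S'):P_A(S)\ge\eta,\ P_X(S')\ge\eta\}>0.$$

For the back-door ATE and both ATTs of a continuous treatment, the worst-case minimax risk over models of given width and complexity is therefore of order $\Omega_P(V/n)$. The neural mean embedding attains it on every design, without knowing the design. For the front-door ATE, the two bounds agree up to a factor $V$. By (c), the condition that replaces overlap is uniform positivity on rectangles.

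**Reverse hypercontractivity for matrices.** The constant $C_r$ from Lemma 2 is $r^{O(r)}$, which is useless for a wide final layer. On noisy designs we avoid it by treating all features at once.

**Theorem 2.** In Definition 1, let $Z$ and $N$ be finite-dimensional. Let $0<p<1-\rho^2$ and $b=(1-p)/\rho^2-1$. Let $F$ be a measurable function of $W$ whose values are symmetric $r\times r$ matrices with eigenvalues in a compact subset of $(0,\infty)$. Then there is a deterministic invertible matrix $B$ such that
$$\Big(\frac1r\,\mathbb E\operatorname{tr}\,(BFB^\top)^p\Big)^{1/p}\le\Big(\frac1r\,\mathbb E\operatorname{tr}\,\big(B\,\mathbb E[F\mid Z]\,B^\top\big)^{-b}\Big)^{-1/b}.$$

For $r=1$ and linear $m$, this is the inequality of Borell (1982), whose exponents and constant are sharp. The change of basis cannot be omitted, as any constant non-scalar $F$ shows.

Define the mixed norm $\|f\|_{i,j}$ as the $L^i(P_A)$ norm of $a\mapsto\|f(a,\cdot)\|_{L^j(P_X)}$, for any $i,j>0$.

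**Lemma 3.** Let $P\in\mathcal D_\rho$.

(a) If $p,q\in(0,1)$, $(1-p)(1-q)\ge\rho^2$ and $f$ has rank at most $r$, then
$$\|f\|_{2p,2q}^2\le r^{1/p+1/q-1}\,\|f\|_P^2.$$

(b) If $p,q>1$ and $(p-1)(q-1)\ge\rho^2$, then $\mathbb E|\phi(A)\psi(X)|\le\|\phi\|_p\|\psi\|_q$ for all bounded scalar $\phi,\psi$.

Part (a) is the new estimate, and (b) is ordinary hypercontractivity. By (a), two finite-rank functions that agree $P$-almost everywhere also agree $Q$-almost everywhere, even when $P\perp Q$. Hence all four causal curves are identified among finite-rank responses.

**Exact exponents.** Set
$$\kappa_{\rm B}=\frac{3-\sqrt{1+8\rho^2}}2,\qquad \kappa_{\rm T}=\frac{1-\rho^2}{1+\rho^2},\qquad \kappa_{\rm F}=\min\Big\{1,\ \frac{2+\rho^2-\rho\sqrt{4+5\rho^2}}{1+\rho^2}\Big\}.$$

**Theorem 3.** Let $T$ be one of the three operators and $\kappa$ its exponent.

(a) For every $P\in\mathcal D_\rho$ and every model of width $r$ and complexity $V$,
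$$\mathbb E\|\hat\theta-\theta\|^2\le Cr^4\big(\beta_1^2+V/n\big)^{\kappa}+C\beta_2^2.$$

(b) For $P=P_\rho^d$ with $V<d\le\infty$, some model of width one and complexity $V$ has
$$\mathfrak R\ge c_\rho\,\frac{(V/n)^{\kappa}}{\log^2(en/V)}.$$

The dimension enters only through $V$ and the approximation errors. At $\rho=1/2$ the three exponents are about $0.63$, $0.60$ and $0.88$. The front-door ATE has a phase transition: it is estimable at the full regression rate $V/n$ exactly when $\rho^2\le1/5$.

The polynomial dependence on $r$ also permits responses of infinite rank. Suppose that the approximation errors decay faster than every power of $r$, while $V$ is polynomial in $r$ and $\log n$. Then a slowly growing width gives risk $n^{-\kappa+o(1)}$.

**Root-$n$ inference.** When $P\perp Q$, a nonzero functional $L$ has no Riesz representer on $L^2(P)$. We show that it has one on the tangent space of the rank-$r$ functions, and that this is enough.

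**Theorem 4.** Fix $P\in\mathcal D_\rho$ with $\rho<1/2$. Fix an outcome law with $g=u^\top v$, where $u,v$ are bounded, take values in $\mathbb R^r$, and have nonsingular second-moment matrices. Assume that $\nu(A,A')g(A,X')$ has positive variance. For each $n$, let $\mathcal H_1$ have width $r$ and contain $g$. Suppose that $V\le n^\eta$ for a fixed $\eta<(1-2\rho)/(2-2\rho)$. Then
$$\sqrt n\,(\hat\tau-\tau)/\hat s\ \Rightarrow\ \mathcal N(0,1),\qquad \hat s\le C_r+o_{\mathbb P}(1).$$

No model for the representer is assumed. The first stage may converge more slowly than $n^{-1/2}$. As $\rho\to0$, the condition on $V$ becomes the familiar requirement of a rate faster than $n^{-1/4}$.

**Feature learning is necessary.** Call an estimator *linear* if it equals $\sum_iy_i\ell_i$, where the curves $\ell_i$ may depend in any way on $P$ and on all the observed $(a_j,x_j)$. Examples are inverse probability weighting, matching, and kernel mean embeddings whose tuning does not use the outcomes.

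**Theorem 5.** For $P=P^d_\rho$ with $d$ finite, there is a model of width one with the following properties, for each of the three operators.

- The neural mean embedding has risk at most $C(d/n)^\kappa$.
- For every even $k\ge2$, every linear estimator using at most $(d/k)^k$ observations has worst-case risk at least $(\rho/\pi)^{2k}/36$.

Both ATE curves are constant in this model, and without confounding the sample mean would estimate them. The separation is thus caused by the failure of overlap.

The proof also shows that some dependence on the width is unavoidable in Theorem 3. There is a two-element model of width $10n+1$ with $\mathfrak R\ge c\rho^2$.

## 5 Related Work

Kernel mean embeddings for these parameters are due to Singh et al. (2024), and Xu and Gretton (2022) replaced their fixed features by learned ones. The bound of Xu and Gretton is uniform in the treatment, whereas ours are integrated. Kim and Wang (2026) prove minimax rates for a two-stage kernel method, with bounds proportional to a bounded density ratio. Kramer et al. (2026) study high-dimensional treatments and the near-violations of positivity that they cause. Khan and Tamer (2010) showed that weak overlap slows estimation even for a binary treatment.

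Without positivity, Verdinelli and Wasserman (2026) give sharp partial-identification bounds. Zhang et al. (2024) identify the curve of a scalar treatment under a condition on derivative effects, whose main example is additive confounding. Dong and Ma (2023) prove dimension-free extrapolation for additive functions of two Gaussian blocks. Additive functions are a special case of rank two. We allow arbitrary learned interactions and nonlinear mechanisms.

Kaddour et al. (2021) use products of learned features for structured treatments. Newey and Stouli (2022) identify effects for known treatment features by assuming that their conditional second-moment matrix is nonsingular. Theorem 2 supplies quantitative control of such matrices for arbitrary features. Simchowitz et al. (2023) study bilinear extrapolation from training laws that dominate product distributions on blocks. We assume no such domination.

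Scalar reverse hypercontractivity is due to Borell (1982); see Mossel et al. (2013) for the general theory and its bounds on rectangles. Ben-Aroya et al. (2008) prove a forward inequality for matrix-valued functions. Cubitt et al. (2015) and Beigi et al. (2020) prove reverse inequalities in which the noise acts on the matrices themselves. In Theorem 2 it acts only on their argument.

Our proof follows the differentiation scheme of Gross (1975) and Bobkov et al. (2001). It uses two theorems of Lieb (1973) and the known matrix logarithmic Sobolev inequality (Li et al., 2020). Ercan (2026) derives matrix concentration from inequalities of the latter kind. Our change of basis is in the spirit of Lewis (1978). To our knowledge, Theorem 2 is new.

We also borrow several statistical devices. These are moduli of continuity (Donoho and Liu, 1991), residual balancing (Athey et al., 2018; Hirshberg and Wager, 2021), tangent-space analysis of low-rank inference (Chen et al., 2019), and the convex-hull argument against linear estimators (Hayakawa and Suzuki, 2020).

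## 6 Conclusion

A tensor product of finitely many learned features turns the overlap requirement into a requirement on rectangles. This yields minimax rates for arbitrary designs, exact dimension-free exponents for noisy designs, and root-$n$ inference where importance weights do not exist.

The results have limits. Approximate low rank under $Q$ is a structural assumption, which data cannot verify without overlap. We analyze exact least-squares minimizers. Our lower bounds are worst-case over models of a given complexity, so a particular smoothness class may allow faster rates. We do not claim that the factor $r^4$ is optimal. Theorem 4 is pointwise in $g$ and needs the correct rank; inference with excess width, or with $\rho\ge1/2$, remains open.

## A Technical Details

### A.1 Standard Tools

We use four known facts.

**(F1) Least squares** (from Györfi et al., 2002, Theorem 11.4). Suppose that the response and a class $\mathcal H$ of complexity $V$ are bounded by one, and let $h^*$ be the regression function. Least squares on $n$ observations satisfies $\mathbb E\|\hat h-h^*\|^2\le2\inf_{h\in\mathcal H}\|h-h^*\|^2+CV/n$.

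**(F2) Testing** (Tsybakov, 2009, Theorems 2.2 and 2.5). Let $\mathcal H_1$ consist of $J\ge2$ functions bounded by $1/2$. Suppose that distinct members satisfy $\|g-g'\|_P^2\le\log J/(100n)$ and $\|Tg-Tg'\|^2\ge\Delta$. Then $\mathfrak R\ge c\Delta$.

To obtain this form, take $Y\in\{\pm1\}$ with conditional mean $g$. The Kullback–Leibler divergence for $3n$ observations is then at most $4n\|g-g'\|_P^2$. These laws arise in both causal models. Take $U=(X,U_0)$ for the back door and $U=(A,U_0)$ for the front door, with $U_0$ an independent uniform variable.

**(F3) Packing** (Tsybakov, 2009, Lemma 2.9). There is a set $\Xi\subset\{\pm1\}^V$ with $|\Xi|\ge2^{V/8}$ whose members differ pairwise in at least $V/8$ coordinates.

**(F4) Lieb's theorems** (Lieb, 1973). For symmetric $H$, the map $F\mapsto\operatorname{tr}\exp(H+\log F)$ is concave on positive definite matrices. The map $\mathcal I(F,K)=\operatorname{tr}(K\,D\!\log_F[K])$ is jointly convex in $F\succ0$ and symmetric $K$.

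**Proof of Lemma 1.** The first bound is (F1). For the second, condition on the first sample. Write $\hat\theta-T\hat g=\sum_{j,l}\hat w_{jl}e_{jl}$, where $e_{jl}$ is the error in estimating $T_1\hat\phi_j\cdot T_2\hat\psi_l$.

All factors and their estimates are bounded by one, so $\|e_{jl}\|$ is at most the sum of the errors in the two factors. A sample mean has mean squared error at most $1/n$, and the regressions are covered by (F1). Jensen's inequality with weights $|\hat w_{jl}|$ finishes the proof. ∎

Put $\hat f=\hat g-g_0$. It has rank at most $2r$ and is bounded by $2$. Lemma 1 and (1) give
$$\mathbb E\|\hat\theta-\theta\|^2\le3\,\mathbb E\|T\hat f\|^2+C(\delta+\beta_2^2),\qquad \mathbb E\|\hat f\|_P^2\le C\delta.\tag{2}$$

### A.2 Arbitrary Designs

**Proof of Lemma 2.** For $k=1,2$, let $\mathcal N_k(h)=\|T_k|h|\|$. Since $T_k$ is positive, $\mathcal N_k$ is a seminorm that is monotone in $|h|$.

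Write $f=u^\top v$. Setting $v$ to zero on a null set and lowering $r$, we may assume that no $y\ne0$ satisfies $y^\top v(X)=0$ almost surely. (If this leaves $r=0$, the claim is trivial.) As $T_2$ preserves means, $y\mapsto\mathcal N_2(y^\top v)$ is then a norm. By Auerbach's lemma, after a change of basis that preserves $f$,
$$|y|_\infty\le\mathcal N_2(y^\top v)\le|y|_1\quad\text{for all }y\in\mathbb R^r.$$
Hence $\mathcal N_2(|v|_1)\le r$. Since $|f|\le|u|_\infty|v|_1$, we get $\|T|f|\|\le r\,\mathcal N_1(|u|_\infty)$. We may assume that the right side is positive.

Partition $[-1,1]^r$ into $(8r)^r$ cubes of side $1/(4r)$. For one of these cubes, the set $S$ on which $u\ne0$ and $u/|u|_\infty$ lies in the cube satisfies
$$\mathcal N_1(|u|_\infty1_S)\ge(8r)^{-r}\mathcal N_1(|u|_\infty).$$
Choose $y$ in that cube with $|y|_\infty=1$, and put $S'=\{|y^\top v|\ge|v|_1/(2r)\}$. Then
$$\mathcal N_2(y^\top v\,1_{S'})\ge1-\frac{\mathcal N_2(|v|_1)}{2r}\ge\frac12.$$
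On $S\times S'$ we have
$$|f|\ge|u|_\infty\Big(|y^\top v|-\frac{|v|_1}{4r}\Big)\ge\frac12|u|_\infty|y^\top v|.$$
Take $\phi=|u|_\infty1_S$ and $\psi=\frac12|y^\top v|1_{S'}$. ∎

**Proof of Theorem 1.** The function $\Omega_P$ is nondecreasing. Constant functions give $\Omega_P(t)\ge\min(t,1)$. Rescaling $\phi$ gives $\Omega_P(st)\le s\,\Omega_P(t)$ for $s\ge1$.

(a) Apply Lemma 2 to $\hat f/2$. The resulting functions satisfy $\sup\phi\cdot\sup\psi\le1$, so both can be rescaled into $[0,1]$ without changing their product. Therefore
$$\|T\hat f\|^2\le C_r\,\Omega_P(\|\hat f\|_P^2)\le C_r\,\Omega_P(\delta)\big(1+\|\hat f\|_P^2/\delta\big).$$
Now use (2) and $\delta\le2\Omega_P(\delta)$.

(b) Let $(\phi,\psi)$ attain at least half of the supremum defining $\Omega_P(t)$. Take $\mathcal H_2=\{\mathsf K\psi\}$, and let $c_0$ be a small absolute constant. For $t=1/n$, apply (F2) to $\{0,\,c_0\phi\otimes\psi\}$.

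For $t=V/n$, partition the treatment space into sets $S_1,\dots,S_V$ with equal values of $\mathbb E[\phi^21_{S_l}]$. This is possible when $P_A$ has no atoms. For $\xi\in\Xi$, put
$$g_\xi(a,x)=c_0\,\phi(a)\psi(x)\sum_l\xi_l1_{S_l}(a).$$
Then $\|g_\xi-g_{\xi'}\|_P^2\le4c_0^2V/n$. When $T_1=\mathsf I$, (F3) gives $\|Tg_\xi-Tg_{\xi'}\|^2\ge\frac12c_0^2\|T(\phi\otimes\psi)\|^2$. Apply (F2).

(c) If the infimum vanishes for some $\eta$, then indicators and (1) give $\Omega_P(t)\ge\eta^4$ for all $t>0$.

Conversely, suppose $\|T(\phi\otimes\psi)\|^2\ge2\eta$. By (1), both $\mathbb E\phi^2$ and $\mathbb E\psi^2$ are at least $2\eta$. The sets $S=\{\phi^2\ge\eta\}$ and $S'=\{\psi^2\ge\eta\}$ thus have probability at least $\eta$. Since $\|\phi\otimes\psi\|_P^2\ge\eta^2P(S\times S')$, a positive infimum forces $\Omega_P(t)\le2\eta$ for small $t$. ∎

### A.3 Reverse Hypercontractivity for Matrices

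For $\omega\succ0$ and symmetric $K$, define
$$\|K\|_\omega^2=\int_0^1\operatorname{tr}(K\omega^sK\omega^{1-s})\,ds=\frac{d^2}{dz^2}\operatorname{tr}e^{\log\omega+zK}\Big|_{z=0}.$$
This is a positive definite quadratic form in $K$.

Apply the concavity in (F4) with $H=\log\omega-\log F$, and differentiate twice at $F$ in a direction $K$. For all $F,\omega\succ0$ we obtain
$$\operatorname{tr}\big(\omega\,D^2\!\log_F[K,K]\big)\le-\big\|D\!\log_F[K]\big\|_\omega^2.\tag{3}$$
For $r=1$ this is an equality.

We also need the matrix logarithmic Sobolev inequality. Let $\omega=e^M$, where $M$ is a bounded Lipschitz symmetric-matrix function of a standard Gaussian vector. Then
$${\rm Ent}(\omega):=\mathbb E\operatorname{tr}(\omega\log\omega)-\operatorname{tr}(\mathbb E\omega\log\mathbb E\omega)\le\frac12\sum_j\mathbb E\|\partial_jM\|_\omega^2.\tag{4}$$
We recall its short proof. Let $\omega_s=O_s\omega$, where $O_s$ is the Ornstein–Uhlenbeck semigroup. Use Gaussian integration by parts, the identity $\partial_j\omega_s=e^{-s}O_s\partial_j\omega$, and the convexity in (F4). These give
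$$-\frac d{ds}\mathbb E\operatorname{tr}(\omega_s\log\omega_s)=\sum_j\mathbb E\,\mathcal I(\omega_s,\partial_j\omega_s)\le e^{-2s}\sum_j\mathbb E\,\mathcal I(\omega,\partial_j\omega).$$
Since $\mathcal I(\omega,\partial_j\omega)=\|\partial_jM\|_\omega^2$, integrating over $s>0$ yields (4).

**Proof of Theorem 2.** Write $F=F_1(W)$. Assume first that $F_1$ is smooth with bounded derivatives of all orders. For $t\in[0,1]$, put
$$F_t(y)=\mathbb EF_1(y+\sqrt{1-t}\,N),\qquad G_t=\log F_t,\qquad W_t=m(Z)+\sqrt t\,N.$$
Inside expectations, $F_t$, $G_t$ and their derivatives are evaluated at $W_t$. In particular $F_0(W_0)=\mathbb E[F\mid Z]$.

We have $\partial_tF_t+\frac12\Delta F_t=0$. The chain rule and (3) therefore give, for every $\omega\succ0$,
$$\operatorname{tr}\omega\big(\partial_tG_t+\tfrac12\Delta G_t\big)\le-\frac12\sum_i\|\partial_iG_t\|_\omega^2.\tag{5}$$

*Step 1: choice of basis.* Consider
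$$\Gamma(B)=\frac1p\log\mathbb E\operatorname{tr}(BF_1B^\top)^p+\frac1b\log\mathbb E\operatorname{tr}(BF_0B^\top)^{-b}.$$
It is invariant under scaling of $B$. If the eigenvalues of $F_1$ lie in $[c_1,c_2]$, then
$$\Gamma(B)\ge2\log(\|B\|\|B^{-1}\|)-\log(c_2/c_1).\tag{6}$$
So $\Gamma$ has a minimizer $B$. Replacing $F_1$ by $BF_1B^\top$, we may assume that the minimizer is the identity.

For symmetric $K$, the derivative of $\operatorname{tr}(e^{zK}Me^{zK})^s$ at $z=0$ is $2s\operatorname{tr}(KM^s)$. Stationarity of $\Gamma$ thus gives
$$\frac{\mathbb EF_1^p}{z_1}=\frac{\mathbb EF_0^{-b}}{z_0}=:\sigma,\qquad z_1=\mathbb E\operatorname{tr}F_1^p,\quad z_0=\mathbb E\operatorname{tr}F_0^{-b}.\tag{7}$$
Here $\sigma\succ0$ and $\operatorname{tr}\sigma=1$.

*Step 2: interpolation with fixed mean $\sigma$.* Let
$$p_t=1-(1-p)\frac{\lambda^2+1}{\lambda^2+t}.$$
Then $p_1=p$, $p_0=-b$, and $(\lambda^2+t)p_t'=1-p_t>0$. For symmetric $H$, define
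$$\Lambda(t,H)=\mathbb E\operatorname{tr}e^{H+p_tG_t}-1-\operatorname{tr}\sigma(H-\log\sigma),\qquad \ell(t)=\min_H\Lambda(t,H).$$
The function $\Lambda$ has positive definite Hessian in $H$. It tends to infinity as $\|H\|\to\infty$, because $G_t$ is bounded and $\sigma\succ0$. Its minimizer $H_t$ is therefore unique, and it is continuously differentiable by the implicit function theorem.

The minimizer is characterized by $\mathbb E\omega=\sigma$, where $\omega=e^{H_t+p_tG_t}$. Consequently
$$\ell(t)=\operatorname{tr}\sigma(\log\sigma-H_t),\qquad {\rm Ent}(\omega)=p_t\,\mathbb E\operatorname{tr}(\omega G_t)-\ell(t).$$
Put $\mathcal E=\sum_i\mathbb E\|\partial_iG_t\|_\omega^2$. We have $\ell'(t)=\partial_t\Lambda(t,H_t)$, and the law of $W_t$ solves the heat equation. Hence
$$\ell'=p_t'\,\mathbb E\operatorname{tr}(\omega G_t)+p_t\,\mathbb E\operatorname{tr}\omega\big(\partial_tG_t+\tfrac12\Delta G_t\big)+\tfrac12p_t^2\,\mathcal E.$$
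Wherever $p_t\ne0$, it follows that
$$\Big(\frac\ell{p_t}\Big)'=\frac{p_t'}{p_t^2}{\rm Ent}(\omega)+\mathbb E\operatorname{tr}\omega\big(\partial_tG_t+\tfrac12\Delta G_t\big)+\frac{p_t}2\mathcal E.\tag{8}$$

The map $(Z,N)\mapsto W_t$ is $\sqrt{\lambda^2+t}$-Lipschitz, and $\|\cdot\|_\omega$ is a Hilbert norm. So (4) and the chain rule give ${\rm Ent}(\omega)\le\frac12p_t^2(\lambda^2+t)\mathcal E$. Together with (5), this shows that
$$\Big(\frac\ell{p_t}\Big)'\le\frac{\mathcal E}2\big[(\lambda^2+t)p_t'-1+p_t\big]=0.$$

*Step 3: passage through exponent zero.* Let $p_{t_*}=0$ and $\ell_*=\operatorname{tr}(\sigma\,\mathbb EG_{t_*})$. As $t\to t_*$,
$$\ell(t)\le\Lambda(t,\log\sigma)=p_t(\ell_*+o(1)).$$
Divide by $p_t$, taking account of its sign, and use Step 2 on each side of $t_*$. We get
$$\frac{\ell(1)}p\le\ell_*\le\frac{\ell(0)}{-b}.$$
By (7), $H_k=-(\log z_k)I$ for $k=0,1$. Thus $\ell(k)=\log z_k+\operatorname{tr}(\sigma\log\sigma)\ge\log(z_k/r)$. Therefore $(z_1/r)^{1/p}(z_0/r)^{1/b}\le1$, which is the claim.

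*Step 4: removal of smoothness.* Mollify $F_1$. The eigenvalue bounds are preserved. Both $F$ and $\mathbb E[F\mid Z]$ converge almost surely, since $W$ has a density given $Z$. By (6), the matrices $B$ obtained above have uniformly bounded condition numbers. Normalize them and pass to a convergent subsequence. ∎

**Proof of Lemma 3.** The classes $\mathcal D_\rho$ increase with $\rho$, so we may assume equality in the condition on $p,q$. The statements we now prove are symmetric in the two variables, so we may also take $A=W$ and $X=Z$. Suppose first that both are finite-dimensional.

(a) Here $b=(1-p)/\rho^2-1$ satisfies $1/q=1+1/b$. Write $f=u^\top v$, and apply Theorem 2 to $F=uu^\top+\eta I$ with $\eta>0$. Let $\mu$ be the smallest eigenvalue of $B\,\mathbb E[F\mid Z]B^\top$. Each trace dominates its largest eigenvalue, so
$$\big\||Bu|^2\big\|_p\,\|\mu^{-1}\|_b\le r^{1/p+1/b}.$$
Also $|B^{-\top}v|^2\le\mu^{-1}\,v^\top\mathbb E[F\mid Z]\,v$. Hölder's inequality now gives
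$$\big\||Bu|^2\big\|_p\,\big\||B^{-\top}v|^2\big\|_q\le r^{1/p+1/q-1}\big(\|f\|_P^2+\eta\,\mathbb E|v|^2\big).$$
Since $|f|\le|Bu|\,|B^{-\top}v|$, the left side bounds the squared mixed norm, in either order of integration. Let $\eta\to0$.

(b) Repeat Step 2 with $r=1$, $\sigma=1$ and $p>1$. Now $p_t>1$, $p_t'<0$, and (5) is an equality. So (8) is nonnegative. Moreover $\ell(t)=\log\mathbb EF_t^{p_t}$. Hence $\|\mathbb E[F\mid Z]\|_{p_0}\le\|F\|_p$, where $p_0=1+(p-1)/\rho^2$ is conjugate to $q$. Approximate $|\phi|$ by smooth positive functions and apply Hölder's inequality.

It remains to treat infinite sequences. Both sides of each inequality are continuous under bounded convergence in probability of the features. Approximate the features in $L^1$ of their marginal laws by bounded continuous functions of finitely many coordinates. Only finitely many coordinates of $m$ then matter.

Clip these coordinates to $[-R,R]$, and average them over the $Z_l$ with $l>d$. The resulting map is finite-dimensional and $\lambda$-Lipschitz. By martingale convergence, it converges in probability to the original one as $d\to\infty$ and then $R\to\infty$. ∎

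### A.4 Exact Exponents

Let $i,j\in[1,2]$ and $\kappa\in(0,1]$ satisfy
$$(1-i\kappa/2)(1-j\kappa/2)\ge\rho^2.\tag{9}$$
Suppose that $|f|\le2$ and that $f$ has rank at most $2r$. Then $|f|\le2|f|^\kappa$. Lemma 3(a) with $p=i\kappa/2$ and $q=j\kappa/2$ gives
$$\|f\|_{i,j}^2\le4\|f\|_{i\kappa,j\kappa}^{2\kappa}\le4(2r)^{2/i+2/j-\kappa}\|f\|_P^{2\kappa}\le64r^4\|f\|_P^{2\kappa}.\tag{10}$$

**Proof of Theorem 3(a).** Lemma 3(b) and duality give $\|\mathsf K\psi\|_2\le\|\psi\|_{1+\rho^2}$. Together with Minkowski's inequality, this yields $\|Tf\|\le\|f\|_{i,j}$, where
$$(i,j)=(2,1)\ \text{for }T_{\rm B},\qquad(2,1+\rho^2)\ \text{for }T_{\rm T},\qquad(1,1+\rho^2)\ \text{for }T_{\rm F}.$$
Solving the quadratic shows that the largest $\kappa\le1$ satisfying (9) is $\kappa_{\rm B}$, $\kappa_{\rm T}$ or $\kappa_{\rm F}$, respectively. Combine (2), (10) and Jensen's inequality, and use $\delta\le2\delta^\kappa$. ∎

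**Proof of Theorem 3(b).** We use coordinates $0,1,\dots,V$. For $\xi\in\Xi$, let $h_\xi(z)=1\{\sum_{l=1}^V\xi_lz_l>0\}$. Define
$$g_\xi(a,x)=c_0\,\chi(a_0,x_0)\,h_\xi(a)h_\xi(x),$$
where $\chi$ is a product of two $[0,1]$-valued functions with $\|\chi\|_P^2\le V/n$, chosen below. Let $\mathcal H_2$ consist of the conditional means of the $x$-features. This model has width one and complexity $V$. For small $c_0$, it meets the first condition of (F2).

The coordinate pairs are independent, so $Tg_\xi=c_0\,T\chi\cdot T(h_\xi\otimes h_\xi)$. We have
$$\mathbb Eh_\xi=\frac12,\qquad\mathbb E[h_\xi(A)A_l]=\frac{\xi_l}{\sqrt{2\pi V}},\qquad\mathbb E[\mathsf Kh_\xi(A)A_l]=\frac{\rho\,\xi_l}{\sqrt{2\pi V}}.$$
Bessel's inequality and (F3) give $\|Tg_\xi-Tg_{\xi'}\|^2\ge c_0^2\rho^2\|T\chi\|^2/(16\pi)$. Thus $\mathfrak R\ge c_\rho\|T\chi\|^2$.

If $\kappa=1$, take $\chi=\sqrt{V/n}$, and the proof is complete. Otherwise (9) is an equality, so $(1-p)(1-q)=\rho^2$ for $p=i\kappa/2$ and $q=j\kappa/2$. Take
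$$\chi=1\{a_0\ge s\}\,1\{x_0\le-t\},\qquad s,t\ge0.$$
The Gaussian Chernoff bound gives
$$\|\chi\|_P^2\le e^{-R/2},\qquad R=\frac{s^2+2\rho st+t^2}{1-\rho^2}.$$

For a lower bound on $\|T\chi\|$, note that $\mathbb P(A_0\ge s)\ge ce^{-s^2/2}/(1+s)$. Also, $\|\mathsf K1\{x_0\le-t\}\|^2$ is the probability that two standard Gaussians with correlation $\rho^2$ both exceed $t$. Integrating their density over $[t,t+1/(1+t)]^2$ bounds this below by $c_\rho(1+t)^{-2}e^{-t^2/(1+\rho^2)}$. In all three cases,
$$\|T\chi\|^2\ge c_\rho(1+s+t)^{-4}e^{-s^2/i-t^2/j}.$$

Using $(1-p)(1-q)=\rho^2$, we find
$$\frac{s^2}p+\frac{t^2}q-R=\frac1{1-\rho^2}\Bigg(s\sqrt{\frac{q(1-p)}p}-t\sqrt{\frac{p(1-q)}q}\Bigg)^2.$$
Choose $(s,t)$ on the ray where this vanishes, with $R=2\log(n/V)$. Then $s^2/i+t^2/j=\kappa\log(n/V)$ and $(1+s+t)^4\le C\log^2(en/V)$. ∎

### A.5 Root-n Inference

In this subsection, $C$ may depend on the fixed objects in Theorem 4. The constant $C_r$ still depends only on $r$.

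**Proof of Theorem 4.**

*Step 1: a representer on the tangent space.* Let $s=1/(1-\rho)$, and let $f$ have rank at most $2r$. Take $\phi,\psi$ from Lemma 2 with $T=\mathsf E\otimes\mathsf E$. Apply Lemma 3(a) to the rank-one function $(\phi\otimes\psi)^{s/2}$, with $p=q=1-\rho$. This gives
$$|Lf|\le\mathbb E_Q|f|\le C_r\,\mathbb E\phi\,\mathbb E\psi\le C_r\|\phi\otimes\psi\|_{L^s(P)}\le C_r\|f\|_{L^s(P)}.\tag{11}$$
Consider the linear space
$$\mathcal T=\{u^\top v_1+u_1^\top v:\ u_1(a),\,v_1(x)\text{ bounded}\}.$$
Its members have rank at most $2r$, and it contains $g$. By (11) and the Hahn–Banach theorem, there is $\alpha$ with $\|\alpha\|_{L^{1/\rho}(P)}\le C_r$ such that $Lf=\mathbb E_P[\alpha f]$ for all $f\in\mathcal T$. Since $\rho<1/2$, also $\|\alpha\|_P\le C_r$.

*Step 2: the remainder is of higher order.* Fix $\zeta\in(0,2-2\rho)$. Let $h=\tilde u^\top\tilde v$ have rank at most $r$ and be bounded by one. Put $f=h-g$. We claim that for all sufficiently small $t$,
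$$\|f\|_P\le t\quad\Longrightarrow\quad|Lf-\mathbb E_P[\alpha f]|\le Ct^\zeta.\tag{12}$$

Let $p=\zeta(1+\rho)/2<1-\rho^2$, and define $q$ by $(1-p)(1-q)=\rho^2$. Put
$$S=\{a:\|f(a,\cdot)\|_{2p}\le Rt\},\qquad S'=\{x:\|f(\cdot,x)\|_{2p}\le Rt\}.$$
By Lemma 3(a), the symmetry of $\mathcal D_\rho$, and Markov's inequality, each set has probability at least $1-(C/R)^{2q}$.

Let $u_*=u1_S$, $v_*=v1_{S'}$ and
$$M=\mathbb E_Q[h\,u_*v_*^\top]=\mathbb E[u_*\tilde u^\top]\,\mathbb E[\tilde vv_*^\top].$$
By (11), $\mathbb E_Q|f|\le Ct$. For a large fixed $R$ and small $t$, the matrix $M$ is therefore close to the invertible matrix $\mathbb E[uu^\top]\,\mathbb E[vv^\top]$. Hence $\|M^{-1}\|\le C$, and both square factors of $M$ are invertible. Direct multiplication now gives
$$h(a,x)=\mathbb E[h(a,X)v_*(X)]^\top M^{-1}\,\mathbb E[h(A,x)u_*(A)].$$
Substitute $h=g+f$ in the two expectations. Every term containing $g$ lies in $\mathcal T$. Thus $f-f_2\in\mathcal T$, where
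$$f_2=d_1^\top M^{-1}d_2,\qquad d_1(a)=\mathbb E[f(a,X)v_*(X)],\qquad d_2(x)=\mathbb E[f(A,x)u_*(A)].$$

For $x\in S'$, boundedness gives $\mathbb E|f(A,x)|^{2+2\rho}\le Ct^{2p}$. Minkowski's inequality then gives $\|d_1\|_{2+2\rho}\le Ct^{\zeta/2}$, and likewise for $d_2$. Lemma 3(b), with both exponents equal to $1+\rho$, yields $\|f_2\|_P\le Ct^\zeta$. Also $\|f_2\|_Q\le Ct^\zeta$. Since $Lf-\mathbb E_P[\alpha f]=Lf_2-\mathbb E_P[\alpha f_2]$, (12) follows.

*Step 3: good weights exist.* The condition on $\eta$ says that $(1-\eta)(1-\rho)>1/2$. We can therefore fix $\zeta<2-2\rho$ with $\epsilon^{2\zeta}\,n\log n\to0$.

Let $\bar\alpha=\alpha1\{|\alpha|\le\epsilon^{-2\rho}\}$. The moment bound on $\alpha$ gives $\mathbb E_P|\alpha-\bar\alpha|\le C\epsilon^{2-2\rho}$. By Lemma 1, $f_0=g-\hat g$ satisfies $\|f_0\|_P+\|f_0\|_n=o_{\mathbb P}(\epsilon)$.

Condition on the first sample, and apply Bernstein's inequality with a union bound over the $1/n$-net. With probability tending to one, every $f\in\mathcal H_1-\hat g$ satisfies
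$$\|f\|_P\le C(\|f\|_n+\epsilon),\qquad|(L_2-L)f|\le C\epsilon(\|f\|_Q+\epsilon),$$
$$\Big|\frac1n\sum_i(\bar\alpha f)(a_i,x_i)-\mathbb E_P[\bar\alpha f]\Big|\le C\epsilon^{1-2\rho}(\|f\|_P+\epsilon).$$
For $f\in\mathcal F$ we thus have $\|f\|_P\le C\epsilon$. By (10) with $i=j=2$, also $\|f\|_Q\le C\epsilon^{1-\rho}$.

Write $f=(h-g)-(\hat g-g)$ and apply (12) to each part. Combining these bounds, the feasible weights $\gamma_i=\bar\alpha(a_i,x_i)$ have ${\rm Imb}(\gamma)\le C\epsilon^\zeta$. Their objective value is at most $\|\alpha\|_P^2+o_{\mathbb P}(1)$. By the minimality of $\hat\gamma$,
$$\frac1n\sum_i\hat\gamma_i^2\le C_r+o_{\mathbb P}(1),\qquad{\rm Imb}(\hat\gamma)=o_{\mathbb P}(n^{-1/2}).\tag{13}$$

*Step 4: normality.* Let $e_i=y_i-g(a_i,x_i)$. Then
$$\hat\tau-\tau=(L_3-L)\hat g+\frac1n\sum_i\hat\gamma_ie_i+\Big[\frac1n\sum_i\hat\gamma_if_0(a_i,x_i)-L_2f_0\Big]+(L_2-L)f_0.$$
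With probability tending to one, $f_0\in\mathcal F$. So the last two terms are $o_{\mathbb P}(n^{-1/2})$ by Step 3.

Condition on the first sample and on the pairs $(a_i,x_i)$ of the second. This fixes $\hat g$ and $\hat\gamma$. After multiplication by $\sqrt n$, the first two terms form a sum of independent centered variables, each bounded by $C/\sqrt{\log n}$. Its variance is
$$s_n^2=2\operatorname{Var}\big(\nu(A,A')\hat g(A,X')\big)+\frac1n\sum_i\hat\gamma_i^2\operatorname{Var}(Y\mid a_i,x_i).$$
Since $\|f_0\|_Q\to0$ in probability, $s_n^2$ is bounded away from zero with probability tending to one. The Berry–Esseen theorem gives $\sqrt n(\hat\tau-\tau)/s_n\Rightarrow\mathcal N(0,1)$.

It remains to compare $\hat s$ with $s_n$. The sample variance $\hat s_3^2$ is consistent because its terms are bounded. Next, $\frac1n\sum_i\hat\gamma_i^2(\hat e_i-e_i)^2\le\|f_0\|_n^2/\epsilon^2=o_{\mathbb P}(1)$. Finally, the conditional variance of $\frac1n\sum_i\hat\gamma_i^2e_i^2$ is at most $16(n\epsilon^2)^{-1}\frac1n\sum_i\hat\gamma_i^2=o_{\mathbb P}(1)$. Hence $\hat s^2-s_n^2=o_{\mathbb P}(1)$, and (13) gives the bound on $\hat s$. ∎

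### A.6 Limitation of Linear Estimators

**Proof of Theorem 5.** For $J\subset\{1,\dots,d\}$, let $\chi_J(z)=\prod_{l\in J}\operatorname{sign}(z_l)$. Take
$$\mathcal H_1=\{\pm\tfrac12\chi_J\otimes\chi_J\}_J,\qquad\mathcal H_2=\{\mathsf K\chi_J\}_J.$$
This model has width one and complexity $O(d)$. Theorem 3(a) gives the upper bound, which is trivial if the complexity exceeds $n$.

For the lower bound, let $Y=g(A,X)\pm\frac12$ with an independent fair sign. A linear estimator based on $n_0$ observations has risk
$$\mathbb E\Big\|\sum_ig(a_i,x_i)\ell_i-Tg\Big\|^2+\frac14\,\mathbb E\sum_i\|\ell_i\|^2.$$
This is convex in $g$. Its maximum $R$ over $\mathcal H_1$ therefore also bounds it on the convex hull of $\mathcal H_1$. For $g$ in that hull, the triangle and Cauchy–Schwarz inequalities give
$$\|Tg\|\le\sqrt R+\mathbb E\Big\|\sum_ig(a_i,x_i)\ell_i\Big\|\le\sqrt R\,\big(1+2\sqrt{n_0}\,\|g\|_P\big).\tag{14}$$

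Put $D=\frac1d\sum_l\operatorname{sign}(a_l)\operatorname{sign}(x_l)$ and $\mu=\mathbb E_PD=\frac2\pi\arcsin\rho\ge2\rho/\pi$. Define
$$g_k=\frac12\Big(\frac{\mu-D}2\Big)^k.$$
Expand the power in the functions $\chi_J\otimes\chi_J$. The absolute values of its coefficients sum to at most $((1+\mu)/2)^k\le1$. So $g_k$ lies in the convex hull of $\mathcal H_1$.

Hoeffding's inequality gives $\mathbb E_P(D-\mu)^{2k}\le2\,k!\,(2/d)^k$, and hence $\|g_k\|_P^2\le(k/d)^k$. On the other hand, $\mathbb E_QD=0$. For even $k$, (1) and Jensen's inequality thus give $\|Tg_k\|\ge\frac12(\mu/2)^k$. When $n_0\le(d/k)^k$, (14) yields $R\ge(\rho/\pi)^{2k}/36$.

Finally, $g_1$ has width $d+1$, with $\|g_1\|_P^2\le1/(16d)$ and $\|Tg_1\|\ge\mu/4$. For $d=10n$, applying (F2) to $\{0,g_1\}$ proves the remark following the theorem. ∎
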